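\documentclass[final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eqd}{\overset{\rm d}{=}}
\def\eqnref#1{Eqn.\,\ref{#1}}

\begin{document}

\title{Age of Positioning from a Single Tagged Hop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Positioning (AoP) is the time-averaged excess mean squared error with which a server tracks a mobile agent from delayed location updates. Hussain, Emenonye, Buehrer and Dhillon computed it for Random Waypoint (RWP) motion when each waypoint is reported independently with a fixed probability through a stable first come first served queue of type M/M/1, D/D/1 (with service shorter than a hop), D/M/1 or M/D/1. This paper gives a simpler proof of all four results. We follow one tagged hop and observe that the times to the previous and next updates are independent. The M/M/1 formula then follows from a product of three exponential Laplace transforms, with no series to sum and no multiple integral. The same identity covers the other three queues, and for M/D/1 it reduces the known infinite series of multiple integrals to an elementary expression.
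\end{abstract}

\section{Introduction}

Age of Information (AoI) measures how old the newest update held by a monitor is~\cite{kaul}; see~\cite{survey} for an overview. For first come first served (FCFS) queues, its mean was studied through an area decomposition in~\cite{kaul}, its distribution in~\cite{inoue}, and non-linear functions of it in~\cite{kosta}. Such results determine a tracking error whenever that error is a function of the age, as it is for a Wiener process sampled at signal-independent times~\cite{sun}. An agent that moves in straight hops of random duration is different. Its error also depends on how the age is divided into hops, and the hop durations are correlated with the queuing delay.

In~\cite{aop}, Hussain, Emenonye, Buehrer and Dhillon introduced the AoP metric for this setting and evaluated it for four queues. Their main result, for M/M/1, is proved by splitting the area charged to an update into four expectations, conditioning on the number $k$ of hops between updates, and summing over $k$. The waiting-time term requires a $k$-fold integral. This term is then derived again for each queue, and for M/D/1 it is left as an infinite series of multiple integrals. We know of no other derivation of these results.

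In this paper, we follow a single hop instead of all the hops between two updates. The tools are classical. Charging a time average to individual items is the principle behind $H=\lambda G$~\cite{glynn}. Tagging one term of a random sum is the usual way to size bias it~\cite[Sec.~2.2.2]{sizebias}, and it is well known that size biasing raises the shape of a gamma distribution by one. We take the model and the area $Q_i$ from~\cite{aop}. Like~\cite{kaul,aop}, we use Lindley's recursion and the textbook delay distributions. No AoI or AoP formula is assumed.

\textit{Contributions}: We express the AoP through one identity, valid for general hop and service distributions under stability and moment conditions (Lemma~\ref{lem:tag}). Its proof is the factorization of a geometric probability. The waiting time enters it only through a term $\E[(T-L)^+]$, where $T$ is the system time and $L$ is an explicit sum of independent variables. Identifying $L$ gives the M/M/1, D/D/1 and D/M/1 theorems of~\cite{aop} in a few lines each, over their full parameter ranges. For the stable M/D/1 queue, we recover the series of~\cite{aop} and also evaluate it in closed form.

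\section{System Model and Preliminaries}
\subsection{Random Waypoint Mobility Model}
We use the model of~\cite{aop}. An agent moves in the plane at speed $v$ along straight \textit{hops}, whose endpoints are called waypoints. The directions are independent and uniform. The durations are independent copies of a variable $Y>0$ with mean $1/\lambda$, and are independent of the directions.

In motion agnostic (MA) operation, the server uses the last position it received. In dead reckoning (DR) operation, it extrapolates from that position using measured directions, which have independent errors $\Delta\sim{\rm Unif}(-\epsilon,\epsilon)$. The errors added by different hops are independent and have mean zero. Given the timing of hops and updates, the mean squared position error, called the position error bound (PEB), is therefore
\begin{equation}
\label{eq:peb}
{\rm PEB}(t)={\rm PEB}_{\rm o}+\kappa v^2\sum_j \delta_j(t)^2 .
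\end{equation}
The sum is over the hops begun since the newest delivered update was generated, and $\delta_j(t)$ is the time spent in hop $j$ up to time $t$. The constant ${\rm PEB}_{\rm o}$ is the error of a fresh estimate. We have $\kappa=1$ for MA and $\kappa=2-2\E[\cos\Delta]\approx\epsilon^2/3$ for DR.

\subsection{Queuing Model}
Each waypoint is \textit{polled} independently with probability $p\in(0,1]$, in which case an update enters a single-server FCFS queue. Write $q=1-p$. We call the hops between updates $i-1$ and $i$ the $i$-th \textit{frame}. Their durations are $Y_1,\dots,Y_K$, where $K$ is independent of the durations and $\Prob(K=k)=pq^{k-1}$ for $k\ge1$. The frame has length $X_i=Y_1+\dots+Y_K$.

Service times $S_i$ are i.i.d.\ with mean $1/\mu$ and independent of the motion and polling. In M/M/1, D/D/1, D/M/1 and M/D/1, the first letter says whether $Y$ is exponential or equals $D_a=1/\lambda$. The second says whether $S_i$ is exponential or equals $D_s=1/\mu$. For exponential hops the updates form a thinned Poisson process, so $X_i$ is exponential with rate $p\lambda$.

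Throughout, $\rho=p\lambda/\mu<1$ and the queue is in steady state. The waiting time $W_i$ and system time $T_i$ obey Lindley's recursion
\begin{equation}
\label{eq:lindley}
W_i=(T_{i-1}-X_i)^+,\qquad T_i=W_i+S_i .
\end{equation}
Its stationary solution is unique, and $T_i$ is a function of $(X_l,S_l)_{l\le i}$~\cite{loynes}. Hence $T_{i-1}$, frame $i$ and $S_i$ are independent. We drop the index for generic copies and write $\eqd$ for equality in distribution. We use two standard facts.
\begin{itemize}
\item \textbf{Exponential service}~\cite{kleinrock}: $T$ is exponential with rate $\alpha=\mu(1-\beta)$, where $\beta$ is the unique root in $(0,1)$ of
\begin{equation}
\label{eq:beta}
\beta=\E\big[e^{-\mu(1-\beta)X}\big].
\end{equation}
For M/M/1, $\beta=\rho$.
\item \textbf{M/D/1}~\cite{kleinrock,franx}, needed only for Theorem~\ref{thm:md1}: the mean waiting time is $\E[W]=\frac{\rho D_s}{2(1-\rho)}$, and
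\begin{equation}
\label{eq:pk}
\psi(s):=\E[e^{-sW}]=\frac{(1-\rho)s}{s-p\lambda+p\lambda e^{-sD_s}}
\end{equation}
for $s>0$. For $w\ge0$, the distribution function is $F_W(w)=(1-\rho)\sum_{k=0}^{\lfloor w/D_s\rfloor}e^{u_k}(-u_k)^k/k!$, where $u_k=p\lambda(w-kD_s)$.
\end{itemize}
We assume $\E[Y^3]<\infty$ and $\E[T]<\infty$, as is the case in all four theorems below.

\section{Age of Positioning}
\subsection{The metric seen from one hop}
The AoP is the long-run average
\begin{equation}
\label{eq:aop}
{\rm AoP}=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\big({\rm PEB}(t)-{\rm PEB}_{\rm o}\big)\,{\rm d}t .
\end{equation}
Hop $j$ of frame $i$ appears in \eqnref{eq:peb} from its start until update $i$ is delivered. During the hop, $\delta_j^2$ integrates to $Y_j^3/3$. It then stays at $Y_j^2$ for a time $B_j+T_i$, where $B_j=Y_{j+1}+\dots+Y_K$. Thus frame $i$ contributes the area $\kappa Q_i$, where
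\begin{equation}
\label{eq:Q}
Q_i=v^2\sum_{j=1}^K Y_j^2\Big(\frac{Y_j}{3}+B_j+T_i\Big).
\end{equation}
This is the $Q_i$ of~\cite{aop}, the three terms being the areas called $G_1,G_2,G_3$ there. As in~\cite{kaul,aop}, almost surely
\begin{equation}
\label{eq:rate}
{\rm AoP}=p\kappa\lambda\,\E[Q_i].
\end{equation}
For completeness, let update $0$ be generated at time $0$. Up to a bounded initial term, the integral in \eqnref{eq:aop} lies between the values of $\kappa(Q_1+\dots+Q_n)$ at the last $n$ delivered by $\tau$ and at the first $n$ generated after $\tau$. Both indices are asymptotic to $p\lambda\tau$, by the strong law for the $X_i$ and because $\E[T]<\infty$ gives $T_n/n\to0$. The ergodic theorem now gives \eqnref{eq:rate}.

It remains to find $\E[Q_i]$. Let $U$ be the total duration of $N$ hops, where $N$ is independent of the durations and $\Prob(N=n)=pq^n$ for $n\ge0$. Then $\E[U]=q/(p\lambda)$. Since $N+1\eqd K$, one more independent hop turns $U$ into a frame:
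\begin{equation}
\label{eq:complete}
U+Y\eqd X .
\end{equation}
Let $U'$ be a copy of $U$, and let $\hat Y$ have the distribution $y^2\,\Prob(Y\in{\rm d}y)/\E[Y^2]$. Take $U,U',\hat Y,T$ independent.

\begin{lem}
\label{lem:tag}
Let $L=U+\hat Y+U'$. For any hop and service distributions with $\rho<1$, $\E[Y^3]<\infty$ and $\E[T]<\infty$,
\begin{equation}
\label{eq:tag}
\E[Q_i]=\frac{v^2\E[Y^2]}{p}\bigg(\frac{\E[\hat Y]}{3}+\frac{q}{p\lambda}+\frac1\mu+\E[(T-L)^+]\bigg).
\end{equation}
\end{lem}
\begin{proof}
Tag a hop of duration $y$ that has time $a$ before it and time $b$ after it in its frame. By \eqnref{eq:lindley}, its term in \eqnref{eq:Q} has, given the frame, the mean
\begin{equation*}
f(a,y,b)=v^2y^2\Big(\frac y3+b+\frac1\mu+\E[(T-a-y-b)^+]\Big).
\end{equation*}
The frame contains a hop with exactly $m$ hops before it and $n$ after it if and only if $K=m+1+n$. This has probability $pq^{m+n}=\frac1p(pq^m)(pq^n)$. Let $U_m$ and $U'_n$ be sums of $m$ and $n$ hop durations, independent of each other and of $Y$. As $f\ge0$,
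\begin{equation*}
\begin{split}
\E[Q_i]&=\frac1p\sum_{m,n\ge0}(pq^m)(pq^n)\,\E[f(U_m,Y,U'_n)]\\
&=\frac1p\,\E[f(U,Y,U')].
\end{split}
\end{equation*}
Absorbing the factor $Y^2$ into the distribution of $Y$ gives \eqnref{eq:tag}.
\end{proof}

\subsection{AoP with queuing}
The theorems below are numbered as in~\cite{aop}. Each determines the AoP, in both modes of operation, through \eqnref{eq:rate}.

\begin{thm}
\label{thm:mm1}
Consider the M/M/1 queue with $\rho<1$, and let $\alpha=\mu(1-\rho)$ and $\rho_e=\lambda/(\alpha+\lambda)$. Then
\begin{equation}
\label{eq:mm1}
\E[Q_i]=\frac{2v^2}{p\lambda^2}\Big(\frac1{p\lambda}+\frac1\mu+\frac{\rho^2\rho_e}{\alpha}\Big).
\end{equation}
Equivalently, in the form given in~\cite{aop},
\begin{equation}
\label{eq:mm1old}
\begin{split}
\E[Q_i]&=\frac{2v^2q}{p^2\lambda^3}+\frac{2v^2}{p\lambda^3}+\frac{2v^2}{p\lambda^2\mu}\\
&\quad+\frac{2v^2p\rho_e}{\alpha(\alpha+\lambda)^2(1-q\rho_e)^2}.
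\end{split}
\end{equation}
\end{thm}
\begin{proof}
See Appendix-A.
\end{proof}

\begin{thm}
\label{thm:dd1}
Consider the D/D/1 queue with $D_s\le D_a$ and $\rho<1$, both of which hold when $D_s<D_a$. Then
\begin{equation}
\label{eq:dd1}
\E[Q_i]=\frac{v^2D_a^2}{p}\Big(\frac{D_a}{3}+\frac{qD_a}{p}+D_s\Big).
\end{equation}
\end{thm}
\begin{proof}
See Appendix-B.
\end{proof}

\begin{thm}
\label{thm:dm1}
Consider the D/M/1 queue with $\rho<1$. Let $\beta\in(0,1)$ solve $\beta=pz/(1-qz)$, where $z=e^{-\alpha D_a}$ and $\alpha=\mu(1-\beta)$. Then
\begin{equation}
\label{eq:dm1}
\E[Q_i]=\frac{v^2D_a^2}{p}\Big(\frac{D_a}{3}+\frac{qD_a}{p}+\frac1\mu+\frac{p^2z}{\alpha(1-qz)^2}\Big).
\end{equation}
\end{thm}
\begin{proof}
See Appendix-C.
\end{proof}

\begin{thm}
\label{thm:md1}
Consider the M/D/1 queue with $\rho<1$. Then
\begin{equation}
\label{eq:md1}
\E[Q_i]=\frac{2v^2}{p\lambda^2}\Big(D_s+\frac{\rho D_s}{2(1-\rho)}+\frac{(1-\rho)C-1}{\lambda}\Big),
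\end{equation}
where
\begin{equation*}
C=\begin{cases}
\dfrac1q\Big(\dfrac{e^{\rho}}{p}-\dfrac{p}{q+pe^{-\lambda D_s}}\Big), & p<1,\\[2ex]
e^{2\rho}+(1-\rho)e^{\rho}, & p=1.
\end{cases}
\end{equation*}
The same quantity is given by the series of~\cite{aop},
\begin{equation}
\label{eq:md1old}
\E[Q_i]=\frac{2v^2}{p\lambda^3}+\frac{2v^2q}{p^2\lambda^3}+\frac{2v^2D_s}{p\lambda^2}+\sum_{k\ge1}pq^{k-1}J_k,
\end{equation}
where $J_k=v^2\,\E\big[g(Y_1+\dots+Y_k)\sum_{j=1}^kY_j^2\big]$ and
\begin{equation*}
g(x)=\E[W]+D_s-x-\int_{[0,\,x-D_s]}(w+D_s-x)\,{\rm d}F_W(w).
\end{equation*}
\end{thm}
\begin{proof}
See Appendix-D.
\end{proof}
Written as a $k$-fold integral, $J_k$ is the quantity called $T(k)$ in~\cite{aop}. The integral in $g$ is zero for $x<D_s$. Otherwise it includes the atom $\Prob(W=0)=1-\rho$, so the density $f_W$ in~\cite{aop} must be read as containing this atom.

\section{Numerical Results}
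Table~\ref{tab:aop} evaluates the four closed forms at the parameters used in~\cite{aop}, where simulations can be found. At the light load $p=0.2$, the value is governed by the hop distribution. At $p=0.8$, waiting has raised the AoP above its value at $p=0.5$ in every queue except D/D/1.

\begin{table}[!htbp]
\centering
\caption{AoP in ${\rm m}^2$ for MA operation, $v=5\,{\rm m/s}$, $\lambda=\mu=20\,{\rm s}^{-1}$.}
\label{tab:aop}
\begin{tabular}{c|cccc}
$p$ & M/M/1 & D/D/1 & D/M/1 & M/D/1\\ \hline
0.2 & 0.753 & 0.333 & 0.336 & 0.750\\
0.5 & 0.417 & 0.146 & 0.169 & 0.383\\
0.8 & 0.615 & 0.099 & 0.222 & 0.395
\end{tabular}
\end{table}

As a check, let $\lambda\to\infty$ with $p\lambda$ and $\mu$ fixed. The brackets in \eqnref{eq:mm1} and \eqnref{eq:md1} tend to
\begin{equation*}
\frac1\mu\Big(1+\frac1\rho+\frac{\rho^2}{1-\rho}\Big),\quad
\frac1\mu\Big(1+\frac{\rho}{2(1-\rho)}+\frac{(1-\rho)e^\rho}{\rho}\Big).
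\end{equation*}
These are the mean AoI of the M/M/1 queue~\cite{kaul} and of the M/D/1 queue~\cite{inoue}. This is to be expected, since many short hops resemble a Wiener process, whose mean squared error is proportional to the age.

\section{Conclusions}
We derived the four AoP formulas of~\cite{aop} from one identity. Independent polling makes the two parts of a frame on either side of a tagged hop independent, and this removes the need to evaluate frames of each size separately. For the stable M/D/1 queue, the identity also yields an elementary formula.

Since Lemma~\ref{lem:tag} allows general distributions, it can be applied to other hop and service models whose system time distribution is known. Correlated polling and preemptive service are not covered by our argument and are natural directions for further work.

\section*{Appendix-A}
For exponential hops, $\E[Y^2]=2/\lambda^2$ and $\hat Y$ has density $\lambda^3y^2e^{-\lambda y}/2$. So $\hat Y$ is distributed as the sum of three independent hop durations. Join one of them to $U$ and another to $U'$. By \eqnref{eq:complete},
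\begin{equation}
\label{eq:L}
L\eqd X+X'+Y,
\end{equation}
where $X'$ is a copy of $X$ and the three terms are independent. As $\E[\hat Y]/3+q/(p\lambda)=1/(p\lambda)$, Lemma~\ref{lem:tag} becomes
\begin{equation}
\label{eq:mg1}
\E[Q_i]=\frac{2v^2}{p\lambda^2}\Big(\frac1{p\lambda}+\frac1\mu+\E[(T-L)^+]\Big).
\end{equation}
If service is also exponential, then
\begin{equation}
\label{eq:product}
\E[(T-L)^+]\overset{(a)}{=}\frac{\E[e^{-\alpha L}]}{\alpha}\overset{(b)}{=}\frac{\rho\cdot\rho\cdot\rho_e}{\alpha},
\end{equation}
where $(a)$ holds because $T$ is exponential with rate $\alpha$ and independent of $L$, and $(b)$ uses \eqnref{eq:L} with $\E[e^{-\alpha X}]=p\lambda/(p\lambda+\alpha)=\rho$ and $\E[e^{-\alpha Y}]=\rho_e$. This proves \eqnref{eq:mm1}. It agrees with \eqnref{eq:mm1old} because $q/p^2+1/p=1/p^2$ and $(\alpha+\lambda)(1-q\rho_e)=\alpha+p\lambda=\mu$.

\section*{Appendix-B}
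Here $\hat Y=D_a$. Since $X\ge D_a\ge D_s$, the stationary solution of \eqnref{eq:lindley} is $T=D_s$. Thus $L\ge D_a\ge T$, the last term of \eqnref{eq:tag} vanishes, and \eqnref{eq:dd1} remains.

\section*{Appendix-C}
Since $X=KD_a$, \eqnref{eq:beta} reads $\beta=\E[z^K]=pz/(1-qz)$. Again $\hat Y=D_a$, so \eqnref{eq:complete} gives $L\eqd X+X'-D_a$. By step $(a)$ of \eqnref{eq:product},
\begin{equation*}
\E[(T-L)^+]=\frac{\beta^2}{\alpha z}=\frac{p^2z}{\alpha(1-qz)^2}.
\end{equation*}
Substituting in \eqnref{eq:tag} gives \eqnref{eq:dm1}.

\section*{Appendix-D}
Both \eqnref{eq:L} and \eqnref{eq:mg1} hold for any service distribution. The proof of Lemma~\ref{lem:tag} applies to each term of $f$ separately, so the last term of \eqnref{eq:mg1}, with its prefactor, equals $v^2\E[(T_{i-1}-X_i)^+\sum_{j=1}^KY_j^2]$. Taking $r=W+D_s-x$ in $r^+=r-r\mathbf{1}\{r\le0\}$ shows that $\E[(T-x)^+]=g(x)$. Conditioning on $K$ now gives \eqnref{eq:md1old}.

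For the closed form, take $W,X,Y$ independent. Then
\begin{equation}
\label{eq:split}
\begin{split}
&\E[(T-L)^+]\overset{(a)}{=}\E[(W-X-Y)^+]\\
&\quad\overset{(b)}{=}\E[W]-\frac1{p\lambda}-\frac1\lambda+\E[(X+Y-W)^+],
\end{split}
\end{equation}
where $(a)$ uses \eqnref{eq:L} and $(T-X')^+\eqd W$, and $(b)$ uses $r^+=r+(-r)^+$. For $p<1$, the sum of the two exponentials has the tail $\Prob(X+Y>x)=(e^{-p\lambda x}-pe^{-\lambda x})/q$. Integrating it over $x>W$ and taking expectations,
\begin{equation*}
\E[(X+Y-W)^+]=\frac{\psi(p\lambda)-p^2\psi(\lambda)}{pq\lambda}=\frac{(1-\rho)C}{\lambda},
\end{equation*}
because \eqnref{eq:pk} gives $\psi(p\lambda)=(1-\rho)e^\rho$ and $\psi(\lambda)=(1-\rho)/(q+pe^{-\lambda D_s})$.

For $p=1$, the tail is $(1+\lambda x)e^{-\lambda x}$ and the same integration gives $2\psi(\lambda)/\lambda-\psi'(\lambda)$. Now $\psi(\lambda)=(1-\rho)e^\rho$ and $\lambda\psi'(\lambda)=(1-\rho)\big((1+\rho)e^\rho-e^{2\rho}\big)$, so the value is again $(1-\rho)C/\lambda$. In both cases, substituting \eqnref{eq:split} in \eqnref{eq:mg1} gives \eqnref{eq:md1}.

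\begin{thebibliography}{11}

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.

\bibitem{survey}
R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, 2021, arXiv:2007.08564.

\bibitem{inoue}
Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, 2019, arXiv:1804.06139.

\bibitem{kosta}
A.~Kosta, N.~Pappas, A.~Ephremides, and V.~Angelakis, ``The cost of delay in status updates and their value: Non-linear ageing,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~8, pp. 4905--4918, 2020.

\bibitem{sun}
Y.~Sun, Y.~Polyanskiy, and E.~Uysal, ``Sampling of the Wiener process for remote estimation over a channel with random delay,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020, arXiv:1707.02531.

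\bibitem{aop}
W.~J. Hussain, D.-R. Emenonye, R.~M. Buehrer, and H.~S. Dhillon, ``Age of positioning with stochastic motion models,'' arXiv:2503.08851, 2025.

\bibitem{glynn}
P.~W. Glynn and W.~Whitt, ``Extensions of the queueing relations $L=\lambda W$ and $H=\lambda G$,'' \emph{Oper. Res.}, vol.~37, no.~4, pp. 634--644, 1989.

\bibitem{sizebias}
R.~Arratia, L.~Goldstein, and F.~Kochman, ``Size bias for one and all,'' \emph{Probab. Surveys}, vol.~16, 2019, arXiv:1308.2729.

\bibitem{loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, no.~3, pp. 497--520, 1962.

\bibitem{kleinrock}
L.~Kleinrock, \emph{Queueing Systems, Volume I: Theory}. Wiley, 1975, chs.~5--6.

\bibitem{franx}
G.~J. Franx, ``A simple solution for the M/D/c waiting time distribution,'' \emph{Oper. Res. Lett.}, vol.~29, no.~5, pp. 221--229, 2001.

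\end{thebibliography}

\end{document}
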